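# Wide Tanh Networks Can Overfit Benignly in Fixed Dimension: Sharp Impact of the Initialization Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide neural network trained to zero squared loss is a minimum-norm kernel interpolant plus a remnant of its random initial function. For bias-free ReLU networks, the initialization variance merely rescales the remnant. We show that for tanh, logistic and arctan networks it also regularizes the interpolant, and that it decides whether fitting noise is harmless.

We consider a fixed number $L$ of hidden layers in NTK parametrization, with initialization scale $\sigma\ge1$. The $N$ labels are noisy, and the input density on the sphere $S^d$, $d\ge3$, is bounded above and below. At infinite width and bounded output scale, the expected excess test error tends to zero for every square-integrable target **if and only if**
$$N^{2/(d(L+1))}\ll\sigma\ll N^{1/L}.$$
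Inside this window we determine, up to constants, the worst-case error over Sobolev balls of order $0<s\le d-2+2^{1-L}$. If $d\ge4$ or $L=1$, a suitable $\sigma$ and a small output scale give the minimax rate $N^{-2s/(2s+d)}$, with no logarithmic loss. Gradient descent attains this rate on networks of polynomial width while fitting every label exactly.

## 1 Introduction

Neural networks (NNs) often generalize after fitting noisy training data perfectly. For wide NNs this can be studied through the neural tangent kernel (NTK) of Jacot et al. (2018). The paper *Wide Neural Networks are Interpolating Kernel Methods* (Anonymous) splits a trained ReLU-NN into the minimum-norm NTK interpolant and a term inherited from the initialization. The second term grows with the initialization variance. The authors therefore recommend a small variance, and propose transferring generalization bounds from kernel interpolation to NNs.

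In fixed dimension this program meets an obstacle: the ReLU-NTK interpolant is itself inconsistent on noisy data (Haas et al., 2023). Removing the second term is not enough. Haas et al. restore consistency by adding a high-frequency oscillation, designed for the sample size, to the activation function.

Can the initialization alone make an ordinary interpolating network statistically optimal? If so, which initializations work?

### 1.1 Our Contributions

We answer both questions for tanh-like networks of any fixed depth, with inputs on $S^d$, $d\ge3$, whose density is bounded above and below.

First, we show that a large hidden-layer scale $\sigma$ turns the NTK into a truncated singular kernel. Interpolation with it behaves like ridge regression with parameter $\sigma^L/N$. This yields matching upper and lower bounds on all three parts of the infinite-width test error (Thms. 1 and 2).

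Second, among hidden scales $\sigma\ge1$ and all output scales, we characterize those for which the infinite-width network is consistent in expectation (Thm. 3). Every constant $\sigma$ fails. The hidden-layer variance must grow polynomially with $N$, and the output layer must not share it.

Third, we transfer the upper bounds to gradient descent at polynomial width (Thm. 4). For $d\ge4$ or $L=1$, and smoothness $s\le d-2+2^{1-L}$, this gives interpolating tanh networks with the minimax rate (Cor. 1).

### 1.2 Notation

**Data.** Fix $d\ge3$. Integrals, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for functions refer to the uniform probability measure on $S^d\subset\mathbb R^{d+1}$. The inputs $X=(x_1,\dots,x_N)$ are i.i.d. with a density $p$ bounded above and away from zero. The labels are $Y_i=f^*(x_i)+\xi_i$, with $f^*\in L^2$. The noise is i.i.d., independent of $X$, centered, and of variance $\gamma^2\in(0,\infty)$.

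Write $f_\ell$ for the component of $f$ in the spherical harmonics of degree $\ell$. With $\bar\ell=\ell+1$, this space has dimension $D_\ell\asymp\bar\ell^{\,d-1}$. The Sobolev norm is $\|f\|_s^2=\sum_\ell\bar\ell^{\,2s}\|f_\ell\|^2$.

**Network.** There are $L\ge1$ hidden layers of width $m$:
$$z^1=\sigma(W^1x+b^1),\quad z^{l+1}=\sigma\Big(\tfrac{W^{l+1}a(z^l)}{\sqrt m}+b^{l+1}\Big),\quad f_\theta=\tau\Big(\tfrac{W^{L+1}a(z^L)}{\sqrt m}+b^{L+1}\Big).\tag{1}$$
Here $\sigma\ge1$ and $\tau>0$. All parameters start as independent $\mathcal N(0,1)$ variables. All are trained by gradient descent (GD) on $|f_\theta(X)-Y|^2/2$.

Throughout, the activation $a$ is smooth, bounded and nondecreasing, and for some $A$,
$$\|a^{(j)}\|_{L^2(\mathbb R)}\le A^jj!\quad(j\ge1),\qquad |a^{(j)}(0)|\ge A^{-j}j!\quad(j\text{ odd}).\tag{2}$$
For tanh, the logistic function and arctan, the first bound follows from Cauchy's estimate in a strip, and the second from the Taylor series. The class is closed under rescaling the argument, so any fixed positive lower bound on $\sigma$ can be normalized to 1.

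Constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $d,L,a,s$ and the bounds on $p$.

**Kernels.** Let $\Sigma^0(x,x')=1+x\cdot x'$. For a centered Gaussian pair $(U,U')$ with covariance given by $\Sigma^{l-1}$ on $(x,x')$, put
$$\Sigma^l=1+\mathbb E\,a(\sigma U)a(\sigma U'),\quad \dot\Sigma^l=\sigma^2\,\mathbb E\,a'(\sigma U)a'(\sigma U'),\quad K=\sum_{l=0}^L\Sigma^l\prod_{j=l+1}^L\dot\Sigma^j .$$
The NTK is $\tau^2K$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, $T$ its integral operator, and $\mu_\ell$ the eigenvalue of $T$ in degree $\ell$. The minimum-norm interpolant of $y\in\mathbb R^N$ is
$$Iy=K(\cdot,X)K(X,X)^{-1}y=\sum_iy_iu_i .$$
For a function $g$, write $Ig=I(g(X))$. On $\mathcal H$, this is the orthogonal projection onto the span of the $K(\cdot,x_i)$.

The trained infinite-width network is $f^\infty=IY+(f_0-If_0)$, where $f_0$ is an independent centered Gaussian process with covariance $\tau^2\Sigma^L$ (Lee et al., 2019). Its risk is
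$$\mathcal R(f^*)=\mathbb E\|f^\infty-f^*\|^2=B(f^*)+\gamma^2V+\tau^2J,\tag{3}$$
where
$$B(f)=\mathbb E\|f-If\|^2,\qquad V=\mathbb E\sum_i\|u_i\|^2,\qquad J=\tau^{-2}\,\mathbb E\|f_0-If_0\|^2 .$$
Up to the bounds on $p$, $\mathcal R$ is the expected excess test error.

## 2 Related Work

One line of work studies the remnant $f_0-If_0$. Besides Anonymous, see Zhang et al. (2020), and Chen et al. (2024), who obtain slow rates for early-stopped ReLU-NNs. Mehta et al. (2021) exhibit memorization without generalization at very large initialization, and Das et al. (2026) study when training erases the effect of the scale. In these works a large initialization is harmful. Belbute-Peres & Kolter (2022) read the scale of sinusoidal networks as a kernel bandwidth.

A second line concerns interpolation of noise. In high dimension, the tail of the spectrum can act as a ridge (Liang & Rakhlin, 2020; Bartlett et al., 2020). In fixed dimension, many minimum-norm interpolants are inconsistent (Rakhlin & Zhai, 2019; Buchholz, 2022; Beaglehole et al., 2023; Karhadkar et al., 2026). Local averaging with singular weights, however, can be consistent and even optimal (Devroye et al., 1998; Belkin et al., 2019). Radhakrishnan et al. (2023) obtain such classifiers from infinitely deep networks with specially chosen activations.

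The closest result is that of Haas et al. (2023). They add to a smooth kernel a spike narrower than the smallest gap $N^{-2/d}$ between inputs. They obtain the minimax rate up to a factor $\log^2N$, and realize such kernels at infinite width by modifying the activation. Their assumptions on dimension, input law and smoothness are broader than ours. Here the activation is a standard one, the logarithm is absent, the width is polynomial, and the consistency condition is necessary as well as sufficient. Reaching the exact threshold means allowing spikes almost as wide as the typical gap $N^{-1/d}$. Close pairs then make $K(X,X)$ nearly singular, so it is not a small perturbation of a ridge matrix.

We use several known tools: correlation maps (Poole et al., 2016; Daniely et al., 2016), comparison with bump interpolants (Rakhlin & Zhai, 2019), and superconvergence for targets in the range of $T$ (Schaback, 2018). The finite-width argument follows Du et al. (2019), Lee et al. (2019), Arora et al. (2019) and Yang (2020).

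## 3 Linking the Initialization Variance to a Ridge Parameter

### 3.1 Paradigmatic case: One hidden layer

**Theorem 1.** *Let $L=1$, $0<s\le d-1$ and $CN^{1/d}\le\sigma\le N$. Then*
$$\sup_{\|f^*\|_s\le1}\mathcal R(f^*)\asymp\Big(\frac\sigma N\Big)^{\frac{2s}{d-1}}+\gamma^2\Big(\frac N{\sigma^d}\Big)^{\frac1{d-1}}+\tau^2\Big(\frac\sigma N\Big)^{\frac1{d-1}}.$$

This is the case $L=1$ of Thm. 2, and the mechanism is simple. A neuron is unsaturated at a given input with probability about $1/\sigma$, and its gradient is then of size $\sigma$. It remains unsaturated at distance $r$ with probability about $\min(1,1/(\sigma r))$. Hence $K\asymp\min(\sigma,1/r)$. The narrow peak absorbs the noise, and the long tail averages many labels.

### 3.2 General case: Any fixed depth

Define
$$\lambda=\sigma^L,\qquad \varepsilon=\sigma^{-(L+1)/2},\qquad \nu=N\varepsilon^d,\qquad\beta=2-2^{1-L}.$$
The peak of $K$ will have height $\lambda$ and width $\varepsilon$. With $F(\delta)=\min(\sigma\delta,\sqrt\delta)$, put, for $0<r\le1$,
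$$k(r)=F^{\circ L}(r^2)/r^2,\qquad\psi(r)=r^dk(r).$$
Each application of $F$ has logarithmic slope $1$ or $1/2$, and all $L$ slopes equal $1$ exactly when $r<\varepsilon$. Therefore $k=\lambda$ on $[0,\varepsilon]$, $k(1)=1$, and
$$r'/r\le k(r)/k(r')\le(r'/r)^\beta\qquad(\varepsilon\le r\le r'\le1).\tag{4}$$
In particular,
$$(r/r')^d\le\psi(r)/\psi(r')\le(r/r')^{d-\beta}\qquad(0<r\le r'\le1),\tag{5}$$
where $d-\beta>1$. When $\lambda\le N$, define the *effective bandwidth* $h$ by
$$\psi(h)=\lambda/N .$$
Since $\nu=\psi(\varepsilon)/\psi(h)$, the condition $\nu\le1$ implies $\varepsilon/h\le\nu^{1/d}$.

**Theorem 2.** *There is $c_0\in(0,1]$ such that, if $\nu\le c_0$, $\lambda\le N$ and $0<s\le d-\beta$, then*
$$\sup_{\|f\|_s\le1}B(f)\asymp h^{2s},\qquad V\asymp\frac N{\lambda^2}\int_0^hk(r)^2r^{d-1}dr,\qquad J\asymp h^2k(h).$$
*Moreover $V\lesssim\nu^{1/d}$. If $d\ge4$ or $L=1$, then $V\asymp1/(Nh^d)$.*

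The proof uses four deterministic lemmas, proved in Apps. A–D. The first two describe the kernel. Put $r=|x-x'|/2$ and $\rho=1-r^2$.

**Lemma 1.** *$K$ is a power series in $\rho$ with nonnegative coefficients, and*
$$K(x,x')\asymp k(r),\qquad\Sigma^L(x,x)-\Sigma^L(x,x')\asymp r^2k(r).$$
*The $j$-th derivative of $K$ at $\rho=1$ is at most $\lambda C^j(j!)^2\varepsilon^{-2j}$ for $j\ge1$. It is at least $\lambda c^j(j!)^2\varepsilon^{-2j}$ for even $j\ge2$.*

**Lemma 2.** *The $\mu_\ell$ are nonincreasing. They satisfy $\mu_\ell\lesssim\psi(1/\bar\ell)$, with $\mu_\ell\asymp\psi(1/\bar\ell)$ for $\bar\ell\le1/\varepsilon$. For all $\ell$,*
$$\mu_\ell\gtrsim\lambda\varepsilon^de^{-C(\varepsilon\ell)^{2/3}},\qquad\sum_{j\ge\ell}D_j\mu_j\lesssim\lambda e^{-c(\varepsilon\ell)^{2/3}}.\tag{6}$$

Call $x_i$ *isolated* if no other input is within distance $2\varepsilon$, and *crowded* otherwise. Put
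$$w_i=\prod_{j\ne i:\ |x_i-x_j|\le2\varepsilon}\Big(\frac{6\varepsilon}{|x_i-x_j|}\Big)^2,\qquad \Omega=\{x:\operatorname{dist}(x,X)>2\varepsilon\}.$$
Thus $w_i=1$ at isolated points and $w_i\ge9$ at crowded ones. Because $d\ge3$, the squared inverse distance is integrable, and $\mathbb E[w_i\mid x_i]\le(1+C\varepsilon^d)^N$. For $\nu\le1$ this gives
$$\mathbb E[w_i\mid x_i]\lesssim1,\qquad\mathbb E[w_i\mathbf 1_{\{x_i\text{ crowded}\}}]\lesssim\nu.\tag{7}$$

**Lemma 3.** *For distinct inputs and any $y\in\mathbb R^N$, there is $\chi_y\in\mathcal H$ that vanishes on $\Omega$ and satisfies $\chi_y(X)=y$ and*
$$\|\chi_y\|^2+\lambda\varepsilon^d\|\chi_y\|_{\mathcal H}^2\lesssim\varepsilon^d\sum_iw_iy_i^2 .$$
*In particular, $K(X,X)\succeq c\lambda\operatorname{diag}(1/w_i)$.*

**Lemma 4.** *If $e\in\mathcal H$ vanishes on $X$, then $\|e\|^2\lesssim\int_\Omega e^2+\lambda\varepsilon^d\|e\|_{\mathcal H}^2$.*

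Apply Lemma 4 to $e=Iy-\chi_y$, for which $\|e\|_{\mathcal H}\le\|\chi_y\|_{\mathcal H}$. This gives
$$\|Iy\|^2\lesssim\int_\Omega(Iy)^2+\varepsilon^d\sum_iw_iy_i^2.\tag{8}$$
So it suffices to control the error at isolated test points. The next lemma does this. Its bounds have the form of the bias and variance of ridge regression with parameter $\lambda/N$.

**Lemma 5.** *Let $\nu\le1$ and $N\ge4$.*

*(a) For $f\in L^2$, $\ B(f)\lesssim\sum_\ell\min\big(1,\lambda/(N\mu_\ell)\big)^2\|f_\ell\|^2$.*

*(b) If $\varphi$ is a unit-norm harmonic of degree $\ell$ and $\mu_\ell\le c\lambda/N$, then $B(\varphi)\ge1/4$.*

*(c) $V\asymp V_0:=N^{-1}\sum_\ell D_\ell\min(1,N\mu_\ell/\lambda)^2$.*

*Proof.* **Step 1: a leave-one-out inequality.** Add an independent input $x_{N+1}$ to obtain $X^+$, for which (7) still holds. Let $I_{-i}$ interpolate on $X^+\setminus\{x_i\}$. With isolation understood in $X^+$, we claim that every $g\in\mathcal H$ satisfies
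$$\sum_{i\text{ isolated}}(g-I_{-i}g)(x_i)^2\lesssim\lambda\|g\|_{\mathcal H}^2.\tag{9}$$
Replacing $g$ by its interpolant on $X^+$, we may assume $g=\sum_j\alpha_jK(\cdot,x_j)$. Then
$$|(g-I_{-i}g)(x_i)|=|\alpha_i|\,\|(1-I_{-i})K(\cdot,x_i)\|_{\mathcal H}^2\lesssim\lambda|\alpha_i| .$$
Take $y_i=\alpha_i\mathbf 1_{\{x_i\text{ isolated}\}}$. Lemma 3 gives $|y|^2=\langle g,\chi_y\rangle_{\mathcal H}\lesssim\|g\|_{\mathcal H}|y|/\sqrt\lambda$, which proves (9).

The point $x_{N+1}$ is isolated exactly when it lies in $\Omega$. Since $p\ge c$ and the inputs are exchangeable, (9) controls expected errors on $\Omega$.

**Step 2: rough targets.** Use (9) with $g=\chi_{f(X^+)}$. By Lemma 3 and (7),
$$\mathbb E\int_\Omega(f-If)^2\lesssim\frac1N\,\mathbb E\sum_iw_if(x_i)^2\lesssim\|f\|^2 .$$
Together with (8), this gives $B(f)\lesssim\|f\|^2$.

**Step 3: smooth targets.** Let $f=Tv$, and let $I_n$ interpolate on the first $n$ inputs. The average $n^{-1}\sum_{i\le n}K(\cdot,x_i)v(x_i)/p(x_i)$ has mean $f$ and lies in the range of $I_n$. Bounding its variance in $\mathcal H$ gives
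$$\mathbb E\|f-I_nf\|_{\mathcal H}^2\lesssim\lambda\|v\|^2/n.\tag{10}$$
Take $n=\lceil N/2\rceil$ and $g=f-I_nf$. For each of the at least $N/2$ indices $i>n$, we have $g-I_{-i}g=f-I_{-i}f$. Hence (9) and (10) give
$$\mathbb E\int_\Omega(f-If)^2\lesssim(\lambda/N)^2\|v\|^2 .$$
Lemma 4, (10) and $\lambda\varepsilon^d\le\lambda/N$ extend this bound to $B(f)$. Apply it to the degrees with $\mu_\ell\ge\lambda/N$, and Step 2 to the rest. This proves (a).

**Step 4: upper bound on $V$.** For a finite set $Z$, let
$$\Gamma_Z=K-K(\cdot,Z)K(Z,Z)^{-1}K(Z,\cdot).$$
As an operator, it satisfies $\langle v,\Gamma_Zv\rangle=\|(1-I_Z)Tv\|_{\mathcal H}^2$. So $0\preceq\Gamma_Z\preceq T$, and $\Gamma_Z$ decreases as $Z$ grows. With $\Gamma=\Gamma_{X\setminus\{x_i\}}$,
$$u_i=\Gamma(\cdot,x_i)/\Gamma(x_i,x_i),\qquad\|u_i\|_{\mathcal H}^2=1/\Gamma(x_i,x_i).\tag{11}$$
If $x_i$ is isolated, Lemma 3 gives $\Gamma(x_i,x_i)\gtrsim\lambda$. The isolated points therefore contribute at most $CN\lambda^{-2}\,\mathbb E\operatorname{tr}\Gamma^2$ to $V$.

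Take disjoint subsamples $Z,Z'$ of $X\setminus\{x_i\}$, each of size $\lfloor(N-1)/2\rfloor$. Monotonicity and independence give
$$\mathbb E\operatorname{tr}\Gamma^2\le\mathbb E\operatorname{tr}(\Gamma_Z\Gamma_{Z'})=\operatorname{tr}\big[(\mathbb E\Gamma_Z)^2\big].$$
The operator $\mathbb E\Gamma_Z$ is dominated by $T$, and has norm $\lesssim\lambda/N$ by (10). By the min–max principle, the isolated points contribute $\lesssim V_0$.

The crowded points contribute $\mathbb E\|Iy\|^2$, where $y_i$ is an independent random sign at crowded points and zero at isolated ones. Define $y^+$ on $X^+$ by the same rule. Deleting an isolated point changes no other label. Thus (9), with $g=\chi_{y^+}$, and (7) give $\mathbb E\int_\Omega(Iy)^2\lesssim\nu$. By (8), $\mathbb E\|Iy\|^2\lesssim\nu$. Finally, the degrees $\bar\ell\le1/\varepsilon$ show that $V_0\gtrsim N^{-1}\varepsilon^{-d}\nu^2=\nu$.

**Step 5: lower bounds.** For a unit-norm harmonic $\varphi$ of degree $\ell$, put
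$$t_\varphi=\mathbb E\langle\varphi,I\varphi\rangle=\mu_\ell\,\mathbb E\|I\varphi\|_{\mathcal H}^2 .$$
Lemma 3 and (7) give $t_\varphi\lesssim N\mu_\ell/\lambda$. Since $B(\varphi)\ge(1-t_\varphi)^2$, (b) follows.

Now let $g=\sum_iK(\cdot,x_i)\varphi(x_i)/p(x_i)$. Then
$$\mathbb E\langle g,I\varphi\rangle_{\mathcal H}=N,\qquad\mathbb E\|g\|_{\mathcal H}^2\le N^2\mu_\ell+CN\lambda .$$
Cauchy–Schwarz gives $t_\varphi\gtrsim\min(1,N\mu_\ell/\lambda)$. Applied to $\langle\varphi,I\varphi\rangle=\sum_i\varphi(x_i)\langle u_i,\varphi\rangle$, it also gives $t_\varphi^2\lesssim N\,\mathbb E\sum_i\langle u_i,\varphi\rangle^2$. Summing over an orthonormal basis of harmonics yields $V\gtrsim V_0$. □

*Proof of Thm. 2.* Since $\lambda\le N$, a small $c_0$ forces $N\ge4$.

**Bias.** Lemma 2, Lemma 5(a) and (5) give
$$B(f)\lesssim\sum_\ell\min(1,h\bar\ell)^{2(d-\beta)}\|f_\ell\|^2.\tag{12}$$
The sum is at most $h^{2s}\|f\|_s^2$. By Lemma 2, Lemma 5(b) and (5), there is $C_1\ge1$ such that $B(\varphi)\ge1/4$ in all degrees $\ell\ge C_1/h$. The target $\bar\ell^{-s}\varphi$ with $\ell=\lceil C_1/h\rceil$ gives the matching lower bound.

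**Variance.** Group the degrees into dyadic blocks $1/\bar\ell\asymp r$. By Lemma 2, a block contributes to $V_0$ an amount of order
$$N^{-1}r^{-d}\min(1,\psi(r)/\psi(h))^2$$
if $r\ge\varepsilon$, and at most this order otherwise. For $r\le h$, the expression equals $N\lambda^{-2}r^dk(r)^2$. It decays geometrically as $r$ increases from $h$ or decreases from $\varepsilon$. This proves the integral formula.

Using $k(r)/\lambda\le\varepsilon/r$ and (5),
$$V\lesssim\int_0^h(r/h)^{d-\beta}\,\frac\varepsilon r\,\frac{dr}r\lesssim\frac\varepsilon h\le\nu^{1/d}.$$
If $d\ge4$ or $L=1$, then $d>2\beta$. The bounds $k(h)\le k(r)\le(h/r)^\beta k(h)$ then give $V\asymp N\lambda^{-2}h^dk(h)^2=1/(Nh^d)$.

**Initialization term.** Let $\kappa_\ell$ be the eigenvalues of $\Sigma^L$. Expanding $f_0$ in harmonics gives $J=\sum_\varphi\kappa_{\deg\varphi}B(\varphi)$. App. B shows that
$$\omega(r):=\sum_\ell D_\ell\kappa_\ell\min(1,r\ell)^2\asymp r^2k(r)\qquad(0<r\le1).\tag{13}$$
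By (12), $J\lesssim h^2+\omega(h)\lesssim h^2k(h)$.

Conversely, let $r=h/C_1$ and let $\vartheta$ be a small constant. Choose $c_0$ so that $\vartheta r\ge\varepsilon$. By (4) and (13),
$$4J\ge\sum_{\ell>1/r}D_\ell\kappa_\ell\ge\omega(\vartheta r)-\vartheta^2\omega(r)\ge(c\vartheta-C\vartheta^2)r^2k(r)\gtrsim h^2k(h).\qquad\square$$

## 4 Implications for Neural Networks

### 4.1 Exactly which initializations are consistent

**Theorem 3.** *Fix $\gamma>0$, and let $\sigma\ge1$ and $\tau>0$ depend on $N$. Then $\mathcal R(f^*)\to0$ for every $f^*\in L^2$ if and only if*
$$\text{(i) }\ \sigma/N^{2/(d(L+1))}\to\infty,\qquad\text{(ii) }\ \sigma/N^{1/L}\to0,\qquad\text{(iii) }\ \tau^2h^2k(h)\to0 .$$
*If (i) fails, consistency fails for every target. For bounded $\tau$, (iii) follows from (ii). For $\tau=\sigma$, the three conditions are incompatible.*

The last statement is the counterpart of the warning in Anonymous, where all layers share one scale. To prove necessity of (i), we must cover every $\sigma$ below the window.

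**Lemma 6.** *For each $\nu_0>0$ there is $c(\nu_0)>0$ such that $\nu\ge\nu_0$ implies $V\ge c(\nu_0)$.*

*Proof.* Fix a set $Z$ of $N-1$ distinct points and let $\Gamma=\Gamma_Z$. Take the least $\ell$ for which $D=\sum_{j\le\ell}D_j\ge4N$. Then $\ell\asymp N^{1/d}$, so $\varepsilon\ell\gtrsim\nu_0^{1/d}$.

Let $Q(x)$ be the sum of squares of an orthonormal basis of the spherical polynomials of degree at most $\ell$ that vanish on $Z$. We have $Q\le D$ and $\int Q\ge3D/4$. So the set $E=\{Q\ge D/2\}$ has measure at least $1/2$. On $E$,
$$\Gamma(x,x)=\sup\{e(x)^2:e|_Z=0,\ \|e\|_{\mathcal H}\le1\}\ge\mu_\ell Q(x)\ge\mu_\ell D/2 .$$
By (6), there is $C_2=C_2(\nu_0)$ with $\sum_{j>C_2\ell}D_j\mu_j\le\mu_\ell D/8$. Let $P$ project onto degrees at most $C_2\ell$. Its rank $D'$ is at most $C(\nu_0)N$.

Let $M$ be multiplication by $\mathbf 1_E(x)\Gamma(x,x)^{-1/2}$. Since $\Gamma\preceq T$,
$$\|M\Gamma^{1/2}\|_{\rm HS}^2\ge\tfrac12,\qquad\|M(1-P)\Gamma^{1/2}\|_{\rm HS}^2\le\frac{2\operatorname{tr}((1-P)T)}{\mu_\ell D}\le\tfrac14 .$$
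The operator $MP\Gamma^{1/2}$ has rank at most $D'$. By the Eckart–Young theorem, the largest $D'$ eigenvalues of $M\Gamma M$ therefore sum to at least $1/4$. Hence
$$\frac1{16D'}\le\|M\Gamma M\|_{\rm HS}^2\le\iint\frac{\Gamma(x,x')^2}{\Gamma(x,x)\Gamma(x',x')}\le\iint\frac{\Gamma(x,x')^2}{\Gamma(x',x')^2}.$$
The last step uses symmetry and the arithmetic–geometric mean inequality. By (11) and $p\ge c$, we get $\mathbb E\|u_i\|^2\gtrsim1/D'$ for each $i$. □

*Proof of Thm. 3.* Condition (i) says $\nu\to0$. Condition (ii) says $\lambda/N\to0$, equivalently $h\to0$. Under (i)–(iii), Thm. 2 gives $V\to0$ and $\tau^2J\to0$. Also $B(f^*)\to0$, by (12) and dominated convergence.

If (i) fails, Lemma 6 applies along a subsequence. If (i) holds and (ii) fails, $\lambda/N$ is bounded below along a subsequence. Since $\mu_\ell\lesssim\bar\ell^{\,\beta-d}$ uniformly in $\sigma$, Lemma 5(b) gives a fixed harmonic with $B(\varphi)\ge1/4$ along it. If (i) and (ii) hold, Thm. 2 shows that (iii) is necessary.

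The last two claims follow from $h^2k(h)\le h^{2-\beta}$ and, for $h\ge\varepsilon$, from $h^2k(h)\ge\varepsilon^2\lambda=1/\sigma$. □

### 4.2 Finite networks interpolate at the minimax rate

**Theorem 4.** *Suppose $\nu\le1$, $\lambda\le N$, $1/N\le\tau\le1$ and $\|f^*\|,\gamma\le1$. Let $m\ge N^C$, and let the step size satisfy $0<\eta\le c/(\tau^2N\lambda)$. On an event $\mathcal E$ of probability at least $1-C/N$, GD on (1) converges to a network $f^{\rm NN}$ with $f^{\rm NN}(X)=Y$. Moreover,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|f^{\rm NN}-f^*\|^2\big]\le2\mathcal R(f^*)+1/N .$$

The proof is in App. E.

**Corollary 1.** *Let $d\ge4$ or $L=1$. Suppose $0<s\le d-\beta$, $\|f^*\|_s\le1$ and $\gamma\le1$. Choose $\tau=N^{-1/2}$, choose $\sigma$ so that $h=N^{-1/(2s+d)}$, and choose $m,\eta$ as in Thm. 4. For any $\delta\in(0,1)$, with probability at least $1-\delta-C/N$, GD converges to zero training error and*
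$$\|f^{\rm NN}-f^*\|^2\le C\delta^{-1}N^{-2s/(2s+d)}.$$
*For $L=1$, the required scale is $\sigma=N^{(2s+1)/(2s+d)}$.*

*Proof.* For fixed $h$, the ratio $\lambda/k(h)$ is continuous in $\sigma$, equals 1 at $\sigma=1$, and is at least $\sigma^Lh^\beta$. It therefore takes the required value $Nh^d$. By (4), $Nh^d\le(h/\varepsilon)^\beta$, so $h/\varepsilon\to\infty$. By (5), $\nu\to0$. For large $N$, Thm. 2 gives
$$\mathcal R(f^*)\lesssim h^{2s}+1/(Nh^d)+1/N .$$
Apply Thm. 4 and Markov's inequality. Bounded $N$ is covered by enlarging $C$. □

For Gaussian noise, this is the classical minimax rate over all estimators (Stone, 1982).

## 5 Discussion

In the setting studied here, the two initialization scales have different roles. The output scale multiplies the remnant of the initial function, so decreasing it can only help at infinite width. The hidden scale sets an effective ridge $\sigma^L/N$. Below the window, label noise spreads to test points. Above it, the ridge is too strong to learn all targets.

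The lower bounds concern expected risk at infinite width. The finite-width result stays in the kernel regime, and its exponent is not optimized. The restriction $d\ge3$ enters through (7). Condition (2) excludes entire activations such as erf, to which our construction of compactly supported bumps does not apply. Lower dimensions, and widths at which the kernel moves during training, are natural next cases.

# Appendix

## A Lemma 1

By (2) and $\|g\|_\infty^2\le2\|g\|_{L^2(\mathbb R)}\|g'\|_{L^2(\mathbb R)}$, we have $\|a^{(j)}\|_\infty\le C^jj!$ for $j\ge1$. Also, $a'$ is nonnegative, integrable, and bounded below near 0.

Write $\Sigma^l=q_l\rho_l$, where $q_l=\Sigma^l(x,x)\in[1,C]$ and $\rho_0=\rho$. Then $\rho_l=G_l(\rho_{l-1})$, where $G_l$ is a power series with nonnegative coefficients by the Hermite expansion. For $U,U'$ of variance $q_{l-1}$ and correlation $t$, Gaussian integration by parts gives
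$$G_l^{(j)}(t)=q_l^{-1}(\sigma^2q_{l-1})^j\,\mathbb E\,a^{(j)}(\sigma U)a^{(j)}(\sigma U')\qquad(j\ge1).\tag{14}$$
Consequently
$$K=q_L\sum_{l=0}^L\rho_l\prod_{j>l}G_j'(\rho_{j-1}),\tag{15}$$
which has nonnegative coefficients in $\rho$.

**Profile.** We claim that $G_l'(1-\delta)\asymp\min(\sigma,\delta^{-1/2})$ for $\delta\in[0,1]$. The joint density of $(U,U')$ is at most $C\delta^{-1/2}$, which gives one upper bound. Bounding one factor $a'$ by its supremum gives the other. For the lower bound, $U+U'$ and $U-U'$ are independent, with variances of order 1 and $\delta$. Both lie in $[-c/\sigma,c/\sigma]$ with probability $\gtrsim\sigma^{-1}\min(1,1/(\sigma\sqrt\delta))$. This proves the claim.

Integration gives $1-G_l(1-\delta)\asymp F(\delta)$. Hence $1-\rho_l\asymp F^{\circ l}(r^2)$, which is the assertion about $\Sigma^L$. Also $G_l'(\rho_{l-1})\asymp(1-\rho_l)/(1-\rho_{l-1})$, so the product of all $L$ derivatives is $\asymp k(r)$. Each factor is at least $c$, so every term of (15) is $\lesssim k(r)$. If $r^2\le1/2$, the term $l=0$ is $\gtrsim k(r)$. Otherwise the term $l=1$ is, because $\rho_1\ge1/q_1$ and $G_1'(\rho_0)\lesssim1$.

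**Derivatives.** By (2) and (14), $G_l^{(j)}(1)\le C^j(j!)^2\sigma^{2j-1}$. Put $e_l=\sigma^l\varepsilon^2$, so that $e_{l-1}\le\sigma^{-2}$ for $l\le L$. The maps
$$y\mapsto\big(G_l(1+e_{l-1}y)-1\big)/e_l,\qquad y\mapsto G_l'(1+e_{l-1}y)/\sigma$$
have $j$-th left derivative at 0 bounded by $C^{j+1}(j!)^2$. Such Gevrey bounds are preserved, with a new constant, under products and compositions, by the Leibniz and Faà di Bruno formulas. By (15), they hold for $K(1+\varepsilon^2y)/\lambda$. This is the upper bound.

Let $j\ge2$ be even. By (2) and the bound on $\|a^{(j+2)}\|_\infty$, we have $|a^{(j+1)}|\ge c^jj!$ on $[0,c^j]$. Thus $G_L^{(j+1)}(1)\ge c^j(j!)^2\sigma^{2j+1}$. All terms obtained by differentiating (15) are nonnegative. Keeping one of them gives
$$K^{(j)}(1)\ge G_L^{(j+1)}(1)\prod_{l=1}^{L-1}G_l'(1)^{j+1}\ge c^j(j!)^2\sigma^{L+(L+1)j}.\qquad\square$$

## B Lemma 2 and Equation (13)

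By the Funk–Hecke and Rodrigues formulas, the kernel $\rho^n$ has eigenvalues
$$g_{n,\ell}=g_n\prod_{i=0}^{\ell-1}\frac{(n-i)_+}{n+d+i},\qquad g_n=\frac{\mathrm B(n+d/2,d/2)}{\mathrm B(d/2,d/2)}\asymp(n+1)^{-d/2},\tag{16}$$
where $\mathrm B$ is the beta function. Write $K=\sum_nc_n\rho^n$. Then $\mu_\ell=\sum_nc_ng_{n,\ell}$, which is nonincreasing in $\ell$.

**Proof of (6).** Let $\Lambda$ be a random degree with $\mathbb P(\Lambda=\ell)=D_\ell\mu_\ell/K(1)$. The normalized zonal harmonic of degree $\ell$ is ${}_2F_1(-\ell,\ell+d-1;d/2;1-\rho)$. Differentiate the finite harmonic expansion of each $\rho^n$ at 1, and sum the resulting nonnegative terms. This gives
$$\mathbb E\prod_{i=0}^{j-1}(\Lambda-i)(\Lambda+d-1+i)=\frac{K^{(j)}(1)}{K(1)}\prod_{i=0}^{j-1}(d/2+i).$$
The product on the left lies in $[0,(d\Lambda^2)^j]$, and is at least $(\Lambda^2/2)^j$ when $\Lambda\ge2j$. By Lemma 1,
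$$\mathbb E(\varepsilon\Lambda)^{2j}\le(Cj^3)^j\quad(j\ge1),\qquad\mathbb E(\varepsilon\Lambda)^{2j}\ge(cj^3)^j\quad(j\ge2\text{ even}).$$
Markov's inequality with $j\asymp(\varepsilon\ell)^{2/3}$ gives the tail bound in (6).

The Paley–Zygmund inequality for $\Lambda^{2j}$ gives $\mathbb P(\varepsilon\Lambda\ge cj^{3/2})\ge c^j$ for even $j$. Thus $\mathbb P(\Lambda\ge\ell)\ge ce^{-C(\varepsilon\ell)^{2/3}}$. By the tail bound, at least half this much probability lies in degrees between $\ell$ and $\ell'=C\max(\ell,1/\varepsilon)$. Monotonicity gives $\mu_\ell\ell'^d\gtrsim\lambda e^{-C(\varepsilon\ell)^{2/3}}$. Absorbing $(\varepsilon\ell')^d$ into the exponential proves the first bound in (6).

**Comparison with $\psi$.** Evaluating $K$ at $\rho=1-1/(2u)$ shows that $\sum_{n\le u}c_n\lesssim k(u^{-1/2})$ for $u\ge1$. Monotonicity, (16) and $\sum_\ell D_\ell g_{n,\ell}=1$ give $g_{n,\ell}\lesssim(n+\bar\ell^2)^{-d/2}$. Dyadic summation and (5) now give
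$$\mu_\ell\lesssim\sum_{i\ge0}\psi(2^{-i}/\bar\ell)\lesssim\psi(1/\bar\ell).$$

For the lower bound, fix a small constant $\vartheta$. The range $\vartheta/\varepsilon\le\bar\ell\le1/\varepsilon$ is covered by (6). For smaller $\bar\ell$, put $r=\vartheta/\bar\ell\ge\varepsilon$. By (4),
$$\sum_{n\le\bar\ell^2}c_n\lesssim k(1/\bar\ell)\le\vartheta k(r).$$
Since $K(1-r^2)\asymp k(r)$, it follows for small $\vartheta$ that $\sum_{n>\bar\ell^2}c_ne^{-nr^2}\gtrsim k(r)$. For these $n$, (16) gives $g_{n,\ell}\gtrsim n^{-d/2}\gtrsim r^de^{-nr^2}$. Hence $\mu_\ell\gtrsim\psi(r)\gtrsim\psi(1/\bar\ell)$. □

**Proof of (13).** Take $n=\lceil r^{-2}\rceil$. By (16), $1-g_{n,\ell}/g_n\asymp\min(1,r\ell)^2$. Therefore, by Lemma 1,
$$\omega(r)\asymp\frac1{g_n}\int\big(\Sigma^L(x,x)-\Sigma^L(x,x')\big)\rho^n\,dx'\asymp\mathbb E\,F^{\circ L}(\zeta),$$
where $\zeta\sim\operatorname{Beta}(d/2,n+d/2)$. We have $\mathbb E\zeta\asymp r^2$ and $\mathbb P(\zeta\ge cr^2)\ge c$. Since $F^{\circ L}$ is increasing, concave and zero at 0, the expectation is $\asymp F^{\circ L}(r^2)=r^2k(r)$. □

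## C Lemma 3

For $u\ge0$, taking $2j$ near $u^{3/4}/2$ shows that
$$\sum_{j\ge0}u^{4j}((2j)!)^{-8/3}\gtrsim e^{cu^{3/4}}\gtrsim e^{Cu^{2/3}} .$$
The spherical Laplacian $-\Delta$ has eigenvalue $\ell(\ell+d-1)\ge\ell^2$ in degree $\ell$. So (6) bounds the kernel norm by a local one:
$$\lambda\varepsilon^d\|f\|_{\mathcal H}^2\lesssim\sum_{j\ge0}\varepsilon^{4j}((2j)!)^{-8/3}\|\Delta^jf\|^2.\tag{17}$$

Fix a Gevrey cutoff $\chi_0$ on $\mathbb R^{d+1}$, supported in the unit ball, with $\chi_0(0)=1$ and $n$-th derivatives bounded by $C^{n+1}(n!)^{5/4}$. A standard choice is $\exp(1-(1-|z|^2)^{-4})$ inside the ball. Put
$$\chi_i(x)=\chi_0\Big(\frac{x-x_i}\varepsilon\Big)\prod_j\frac{(x-x_j)\cdot(x_i-x_j)}{|x_i-x_j|^2},\qquad M_i=\prod_j\frac{3\varepsilon}{|x_i-x_j|}.$$
Both products run over $j\ne i$ with $|x_i-x_j|\le\varepsilon$. Then $\chi_i(x_j)=\delta_{ij}$ for all $j$.

The polynomial factor is at most $M_i$ on the complex ball of radius $2\varepsilon$ about $x_i$. By Cauchy's estimates and the Leibniz rule, the ambient $n$-th derivatives of $\chi_i$ are at most $M_iC^{n+1}\varepsilon^{-n}(n!)^{5/4}$.

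The operator $\Delta$ is the sum of squares of the coordinate rotation fields. A product of $n$ such fields expands over the set partitions of $\{1,\dots,n\}$. A partition with $q$ blocks gives an ambient $q$-th derivative along vectors of length at most 1, and there are at most $2^nn!/q!$ such partitions. As $\varepsilon\le1$, it follows that
$$|\Delta^j\chi_i|\le M_iC^{2j+1}\varepsilon^{-2j}((2j)!)^{5/4}.$$

Let $\chi_y=\sum_iy_i\chi_i$, and let $n_i$ count the inputs within $2\varepsilon$ of $x_i$, including $x_i$. A point in the support of $\chi_i$ lies in at most $n_i$ supports. Also $n_iM_i^2\le2^{n_i-1}M_i^2\le w_i$. Cauchy–Schwarz gives
$$\|\Delta^j\chi_y\|^2\le C^{4j+2}\varepsilon^{d-4j}((2j)!)^{5/2}\sum_iw_iy_i^2 .$$
The case $j=0$ is the $L^2$ bound. Since $5/2<8/3$, the series (17) converges and gives the $\mathcal H$ bound. Finally, every $y$ can be interpolated, so $K(X,X)$ is invertible, and $y^\top K(X,X)^{-1}y\le\|\chi_y\|_{\mathcal H}^2$. □

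## D Lemma 4

Monotonicity and the tail bound in (6) give $\mu_\ell\lesssim\lambda\ell^{-d}e^{-c(\varepsilon\ell)^{2/3}}$ for $\ell\ge1$. In particular, $e$ is smooth. A point $x\notin\Omega$ is within $2\varepsilon$ of a zero of $e$. The mean value theorem and Sobolev's inequality on caps of radius $\varepsilon$ give
$$e(x)^2\lesssim\varepsilon^2\sup_{|x'-x|\le2\varepsilon}|\nabla e(x')|^2\lesssim\varepsilon^{-d}\sum_{j=1}^{d+1}\varepsilon^{2j}\int_{|x'-x|\le3\varepsilon}|\nabla^je|^2 .$$
Integrating over $x$ yields
$$\int_{\Omega^c}e^2\le C\sum_\ell\big((\varepsilon\ell)^2+(\varepsilon\ell)^{2d+2}\big)\|e_\ell\|^2 .$$
For a small constant $\vartheta$, the degrees with $\varepsilon\ell\le\vartheta$ contribute at most $\|e\|^2/2$. In the other degrees, the bracket is $\lesssim\lambda\varepsilon^d/\mu_\ell$. Add $\int_\Omega e^2$ to both sides and absorb $\|e\|^2/2$. □

## E Theorem 4

We may assume that $N$ is large. Note that $\sigma\le N$. Here $O(u)$ denotes a random quantity whose $L^q$ norm is at most $C_q\sigma^Cu$ for every fixed $q$, uniformly over fixed inputs $x,x'$.

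**The initial kernel.** Let $\hat\Sigma^0=\Sigma^0$ and
$$\hat\Sigma^l=1+a(z^l(x))\cdot a(z^l(x'))/m,\qquad A^l_x=\operatorname{diag}a'(z^l(x)).$$
Given the earlier layers, the coordinates of $(z^l(x),z^l(x'))/\sigma$ are i.i.d. Gaussian pairs with covariance $\hat\Sigma^{l-1}$. By Gaussian integration by parts, the expectations defining $\Sigma^l$ and $\dot\Sigma^l$ are $C\sigma^4$-Lipschitz in that covariance. Induction gives
$$\hat\Sigma^l=\Sigma^l+O(m^{-1/2}),\qquad\sigma^2\operatorname{tr}(A_x^lA_{x'}^l)/m=\dot\Sigma^l+O(m^{-1/2}).\tag{18}$$
Define $v^L_x=(W^{L+1})^\top$ and $v_x^l=\sigma(W^{l+1})^\top A_x^{l+1}v_x^{l+1}/\sqrt m$. Then
$$\hat K:=\tau^{-2}\nabla_\theta f_{\theta_0}(x)\cdot\nabla_\theta f_{\theta_0}(x')=\hat\Sigma^L+\sum_{l=1}^L\hat\Sigma^{l-1}\,\frac{\sigma^2}m(A_x^lv_x^l)\cdot(A_{x'}^lv_{x'}^l).$$

For $1\le l<L$, let $P_l$ project onto the span of $a(z^l(x))$ and $a(z^l(x'))$. Put
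$$\tilde W^{l+1}=W^{l+1}(1-P_l)+\bar W^{l+1}P_l,$$
where the $\bar W^{l+1}$ are independent copies. The $\tilde W^{l+1}$ are independent standard Gaussian matrices. They are independent of $W^{L+1}$ and of the hidden preactivations at $x,x'$. Define $\tilde v^l$ by the same recursion with these matrices.

The vector $\sigma(W^{l+1}-\tilde W^{l+1})^\top A_x^{l+1}v_x^{l+1}/\sqrt m$ is the image of the Gaussian vector $v^L_x$ under an independent matrix of rank at most 2 and norm $O(1)$. Its length is therefore $O(1)$. Downward induction gives $|v_x^l-\tilde v_x^l|=O(1)$.

Condition on the preactivations and on $\tilde v^{l+1}$. The coordinates of $(\tilde v_x^l,\tilde v_{x'}^l)$ are then i.i.d. centered Gaussian pairs, with cross-covariance $\sigma^2(A_x^{l+1}\tilde v_x^{l+1})\cdot(A_{x'}^{l+1}\tilde v_{x'}^{l+1})/m$. A second downward induction, using (18), gives
$$\frac{\sigma^2}m(A_x^lv_x^l)\cdot(A_{x'}^lv_{x'}^l)=\prod_{j\ge l}\dot\Sigma^j+O(m^{-1/2}),\qquad|v_x^l|_\infty=O(m^{1/4}).$$
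Thus $\hat K=K+O(m^{-1/2})$.

**Stability.** With probability at least $1-Ce^{-cm}$, all initial weight matrices have operator norm at most $C\sqrt m$. On this event, suppose $|\theta-\theta_0|\le R\le\sqrt m$. By forward induction, each $z^l(x)$ changes by at most $C\sigma^CR$ in Euclidean norm. The change of $A_x^l$, applied to the initial $v_x^l$, then has norm at most $C\sigma^CR|v_x^l|_\infty$. Backward induction gives
$$|\nabla_\theta f_\theta(x)|\le C\tau\sigma^C,\qquad|\nabla_\theta f_\theta(x)-\nabla_\theta f_{\theta_0}(x)|\le\tau R\,\zeta(x),\tag{19}$$
where $\zeta(x)=C\sigma^Cm^{-1/2}(1+\max_l|v_x^l|_\infty)=O(m^{-1/4})$.

**Training.** Let $\mathcal E$ be the event on which the operator norm bounds hold and:

- $\max_iw_i\le N^2$ and $|f_{\theta_0}(X)-Y|\le N$;
- $\zeta$ and all the functions $|\hat K-K|(\cdot,x_i)$ are at most $m^{-1/5}$, both on $X$ and in $L^2$ norm.

By (7) and Markov's inequality, $\mathbb P(\mathcal E)\ge1-C/N$ when $m\ge N^C$. On $\mathcal E$, Lemmas 1 and 3 place the spectrum of $K(X,X)$ in $[cN^{-2},CN\lambda]$.

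Take $R=N^6$ and put $e_t=f_{\theta_t}(X)-Y$. While the iterates remain within $R$ of $\theta_0$, the mean value formula and (19) give
$$f_{\theta_{t+1}}-f_{\theta_t}=-\eta\tau^2\big(K(\cdot,X)+E_t\big)e_t.\tag{20}$$
The entries of $E_t$ are at most $N^Cm^{-1/5}$, on $X$ and in $L^2$. If $m$ exceeds a sufficiently large power of $N$, it follows that
$$|e_{t+1}|\le(1-c\eta\tau^2N^{-2})|e_t|,\qquad\eta\tau^2\sum_t|e_t|\lesssim N^3 .$$
The Jacobian on $X$ has norm $\lesssim\tau\sqrt{N\lambda}\le\tau N$. So the path length, including the next step, is $\lesssim N^4/\tau\le N^5$. By induction the iterates never leave the ball. They converge, and $e_t\to0$.

Summing (20) gives $f^{\rm NN}-f_{\theta_0}=K(\cdot,X)\alpha+g$ for some $\alpha$, where $g$ is at most $N^Cm^{-1/5}$ on $X$ and in $L^2$. Applying $1-I$ gives
$$f^{\rm NN}=IY+(f_{\theta_0}-If_{\theta_0})+(g-Ig).$$
Whenever $\max_iw_i\le N^2$, we have $\sup_x\sum_i|u_i(x)|\le N^C$. Hence $\|g-Ig\|\le N^Cm^{-1/5}$.

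Finally, $f_{\theta_0}$ is centered and independent of the data. By (18), its covariance differs from $\tau^2\Sigma^L$ by at most $N^Cm^{-1/2}$, uniformly. Given any $X$ with $\max_iw_i\le N^2$, replacing $f_{\theta_0}$ by $f_0$ therefore changes the expected squared error of $IY+f_{\theta_0}-If_{\theta_0}$ by at most $N^Cm^{-1/2}$. Consequently
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|f^{\rm NN}-f^*\|^2\big]\le2\mathcal R(f^*)+N^Cm^{-2/5}.$$
The last term is at most $1/N$ once $m$ exceeds a sufficiently large power of $N$. □
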